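# KERNEL ESTIMATION IN WICKSELL'S CORPUSCLE PROBLEM FROM TWO PARALLEL SLICES WITH UNMATCHED PROFILES

Claude

*Autonomous unpublished manuscript*

Two parallel slices through a sphere determine its radius, provided one knows which two profiles belong together. We study what remains when this is not known. The spheres form a Poisson process, their radii lie in a fixed interval $[\varepsilon,R]$, the slices are a distance $\delta\le\varepsilon$ apart, and profile radii are measured exactly. Each slice shows on average $n$ profiles, recorded as unordered lists in windows holding on average $m$ profiles. We construct a kernel estimator which needs no matching, and prove lower bounds of the same order as our upper bounds. With $\alpha=m\delta$, the minimax mean integrated squared error for a radius density of Hölder smoothness $\beta$ is of order $\min\{n^{-\beta/(\beta+1)},((1+\alpha)/n)^{2\beta/(2\beta+1)}\}$. The minimax mean squared error for the distribution function at an interior point is of order $\log(2+\alpha)/n$.

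*AMS subject classification:* 62G05, 62G07, 62C20, 60D05

*Key words and phrases:* broken sample, disector, Fisher information, kernel estimators, stereology

## 1. Introduction.

Consider spheres hidden in a solid, whose radii have density $f$, distribution function $F$ and mean $\mu$. A plane slice shows circular profiles, and by a result of Wicksell (1925) their squared radii have density

$$g_1(s)=\frac1{2\mu}\int_{\sqrt s}^\infty \frac{f(r)}{\sqrt{r^2-s}}\,dr,\qquad s>0. \tag{1.1}$$

Van Es & Hoogendoorn (1988) inverted this relation to build an estimator of $\theta=f/\mu$. Away from zero its expectation is $1/\mu$ times that of a kernel estimator computed from the sphere radii themselves, but its variance is of larger order.

They mention in passing that close parallel slices lead to better estimators. Indeed, take slices at heights $0$ and $\delta$. A sphere with radius $r$ and centre at height $z$ which meets both has squared profile radii

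$$s=r^2-z^2,\qquad t=r^2-(z-\delta)^2, \tag{1.2}$$

and these determine

$$z=\frac{t-s+\delta^2}{2\delta},\qquad r=\sqrt{s+z^2}. \tag{1.3}$$

Like the disector of Sterio (1984), this requires that profiles of the same sphere are recognized as such. We ask what the second slice is worth if the radii have been recorded and the correspondence has not. Both lists then have the density (1.1), so one might expect at best a doubling of the sample size.

We use the following model throughout. The density $f$ is bounded and vanishes outside $[\varepsilon,R]$, where $0<\delta\le\varepsilon<R$. The slices are divided into $B\ge1$ windows, the same on both slices. Independently for each window, the pairs $(z,r)$ of the spheres with centres above or below it form a Poisson process with intensity $\frac m2\theta(r)\,dz\,dr$. Thus $m\ge1$ is the expected number of profiles per window and slice. For each window we observe two unordered lists of profile radii and nothing else. The numbers $m$ and $\delta$ are known, and we put

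$$n=Bm,\qquad \alpha=m\delta. \tag{1.4}$$

For $B=1$ all information on positions is lost. The two squared profile radii of a sphere differ by less than $2R\delta$, so a typical profile has of the order of $\alpha$ false candidates for its partner.

For one slice the best rates are known. For twice differentiable densities the squared error is of order $n^{-2/3}$, against $n^{-4/5}$ for direct observations, see Hall & Smith (1988). For the distribution function it is of order $(\log n)/n$, see Groeneboom & Jongbloed (1995). Efficient estimators of the latter are given by Golubev & Levit (1998) and Gili, Jongbloed & van der Vaart (2023).

Two lists with a lost pairing form a *broken sample* in the sense of DeGroot, Feder & Goel (1971). Bai & Hsing (2005) and Jiao, Wu & Xu (2025) determine when dependence can be detected from one such sample. Beier et al. (2024) estimate a joint density from many of them. Bi, Schmitzer & Stier (2026) obtain a parametric rate which is uniform in the length of the lists, assuming known marginals and a joint density bounded relative to their product. The preprint arXiv:2612.34155 gives minimax rates for a transport field observed through unlabelled snapshots, in a setting where revealing the pairs does not improve the rate.

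These results do not cover our problem. Here the joint density is of order $1/\delta$, the marginals are unknown and themselves identify $f$, and the loss of the pairs can change the rate. We know of no earlier treatment of unmatched slices.

In section 2 we introduce an estimator with the expectation of a direct kernel estimator and a variance of order at most $(1+\alpha)/nh$. In section 3 we adapt it to a single window and combine it with the estimator of van Es and Hoogendoorn. Section 4 bounds the Fisher information in the two lists. This bound gives the order of the least variance of unbiased estimators of linear functionals, and in one regime the exact constant. In section 5 we prove the rates stated in the abstract, uniformly in $B$, $m$ and $\delta$. For $\beta=2$ they show that the one-slice rate $n^{-2/3}$ is improved if and only if $\alpha=o(n^{1/6})$, although only a vanishing fraction of the pairs can be recovered once $\alpha\to\infty$.

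## 2. An estimator based on unmatched profiles.

The letters $C$ and $c$ denote positive constants. They may depend on $\varepsilon$, $R$, an upper bound for $f$ and other fixed objects, but never on $B$, $m$, $\delta$ or the bandwidth. The $L_2$ norm is written $\|\cdot\|$.

We apply (1.2) to every sphere, a negative value meaning that the slice is missed. In all formulas $(s,t)$ and $(z,r)$ are linked by (1.2) and (1.3). Since $ds\,dt=4r\delta\,dz\,dr$, the points $(s,t)$ of one window form a Poisson process $\Pi$ with intensity $mq$, where

$$q(s,t)=\frac{\lambda(s+z^2)}{2\delta},\qquad \lambda(\rho)=\frac{\theta(\sqrt\rho)}{4\sqrt\rho}, \tag{2.1}$$

and $\lambda=0$ on $(-\infty,0]$. The reflection $z\mapsto\delta-z$ shows that $q$ is symmetric. Its marginal

$$g_1(s)=\int q(s,t)\,dt=\int\lambda(s+z^2)\,dz=\int_s^\infty\frac{\lambda(\rho)}{\sqrt{\rho-s}}\,d\rho \tag{2.2}$$

extends (1.1) to the real line. As $\lambda$ is bounded with compact support, and $\int|u_+^{-1/2}-(u-\tau)_+^{-1/2}|\,du=4\sqrt\tau$, we have

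$$g_1(s)\le C,\qquad |g_1(s+\tau)-g_1(s)|\le C\sqrt\tau,\qquad \tau>0. \tag{2.3}$$

The data from window $b$ are the counting measure $M_b$ of the positive values of $s$ and the counting measure $N_b$ of the positive values of $t$.

Let $\varphi$ be a bounded measurable function vanishing outside $D=[3\varepsilon/4,2R]$. We want to estimate $\int\varphi\theta$. The main example is

$$\varphi_h(r)=\frac1hK\Big(\frac{x-r}h\Big),\qquad \varepsilon\le x\le R,\quad 0<h\le\varepsilon/4,$$

where the kernel $K$ is bounded, vanishes outside $[-1,1]$ and has integral one.

A sphere meets both slices exactly when $\delta-r<z<r$. Choose a bounded weight $w(z,r)$ which vanishes outside this range and satisfies $\frac12\int w(z,r)\,dz=1$ on the support of $\varphi$. Unless stated otherwise we take $w=2/(2r-\delta)$ on the range, so that $w\le4/\varepsilon$. Define

$$\Phi(s,t)=\varphi(r)\,w(z,r)\quad\text{for }s,t>0,$$

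and $\Phi=0$ elsewhere. Then $\Phi$ vanishes unless $|t-s|<4R\delta$, and

$$\iint|\Phi|^p\,ds\,dt\le C\delta\int|\varphi|^p,\qquad p=1,2. \tag{2.4}$$

We apply (1.3) to *all* pairs of profiles in a window, true or false. The contribution of the false pairs is then removed by means of pairs from different windows, which are certainly false. For $B\ge2$ put

$$H_{bb'}=\iint\Phi\,dM_b\,dN_{b'},\qquad U(\varphi)=\frac1n\Big(\sum_bH_{bb}-\frac1{B-1}\sum_{b\ne b'}H_{bb'}\Big). \tag{2.5}$$

Counting all pairs and subtracting a background is a familiar device in particle tracking, see Semrau & Schmidt (2007). Our kernel estimator of $\theta(x)$ is $U(\varphi_h)$.

**Theorem 2.1.** *For $B\ge2$ we have $E\,U(\varphi)=\int\varphi\theta$. In particular*

$$E\,U(\varphi_h)=\frac1\mu\int\frac1hK\Big(\frac{x-r}h\Big)f(r)\,dr .$$

**Proof.** Separating the pairs that come from one sphere from those that come from two, we get

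$$EH_{bb}=m\iint\Phi q+m^2\iint\Phi(s,t)g_1(s)g_1(t)\,ds\,dt. \tag{2.6}$$

For $b\ne b'$ the expectation of $H_{bb'}$ is the second term alone. Hence

$$EU(\varphi)=\iint\Phi q=\frac12\iint\varphi(r)w(z,r)\theta(r)\,dz\,dr=\int\varphi\theta.\qquad\square$$

The variance can also be computed exactly. The proof is given in the appendix.

**Theorem 2.2.** *For $B\ge2$ we have*

$$\operatorname{var}U(\varphi)=\frac{A_1}n+\frac{A_2+A_3}{B-1}\le C\,\frac{1+\alpha}n\,\|\varphi\|^2, \tag{2.7}$$

*where*

$$A_1=\iint\Phi^2q,\qquad A_2=\iint\Phi^2(s,t)g_1(s)g_1(t)\,ds\,dt,$$

*and $A_3$, defined in (A.1), satisfies $|A_3|\le A_2$. For $\varphi=\varphi_h$ we also have $|A_3|\le C\delta h^{-1/2}$. For a general weight both constants $C$ are proportional to $\sup w^2$.*

**Remark 2.3.** The variance of $U(\varphi_h)$ is thus at most $C(1+\alpha)/nh$. This is the order for a direct sample of size $n/(1+\alpha)$.

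## 3. Two related estimators.

Write

$$\|u\|_\sigma^2=\frac1{2\pi}\int(1+|\omega|)^{2\sigma}|\hat u(\omega)|^2\,d\omega$$

for the Sobolev norms, where $\hat u$ is the Fourier transform. We use two standard facts for $\sigma=\pm\frac12$. Multiplication by a fixed smooth compactly supported function is bounded. For functions supported in $D$, the substitution $r=\sqrt\rho$ changes the norm by at most a constant factor.

The first estimator uses one slice only. For continuously differentiable $\varphi$ supported in $D$ let

$$W(\varphi)=\frac1n\sum_b\int\varphi^\sharp\,dM_b,\qquad \varphi^\sharp(s)=\frac2\pi\int_0^{\sqrt s}\frac{\varphi'(u)}{\sqrt{s-u^2}}\,du .$$

For $\varphi=\varphi_h$ this is the estimator of van Es and Hoogendoorn. By (2.2),

$$\int_{u^2}^\infty \frac{g_1(s)}{\sqrt{s-u^2}}\,ds=\frac\pi2\int_u^\infty\theta ,$$

so Fubini's theorem gives the expectation, as in their paper. Furthermore $\varphi^\sharp$ is $2/\pi$ times the convolution of the derivative of $\rho\mapsto\varphi(\sqrt\rho)$ with $s_+^{-1/2}$, whose Fourier transform has modulus $(\pi/|\omega|)^{1/2}$. By Plancherel's theorem and (2.3) we obtain

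$$E\,W(\varphi)=\int\varphi\theta,\qquad \operatorname{var}W(\varphi)=\frac1n\int_0^\infty(\varphi^\sharp)^2g_1\le\frac Cn\|\varphi\|_{1/2}^2. \tag{3.1}$$

For a smooth kernel this gives the order $1/nh^2$ known from Hall & Smith (1988).

The second estimator replaces $U$ when $B=1$. There is then no other window to supply false pairs, and we create them by shifting. With $\tau=8R\delta$ put

$$\Phi^*(s,t)=\Phi(s,t)-\Phi(s-\tau,t)-\Phi(s,t-2\tau)+\Phi(s-\tau,t-2\tau),$$

$$U^*(\varphi)=\frac1m\iint\Phi^*\,dM_1\,dN_1 .$$

**Theorem 3.1.** *If $B=1$ and $\alpha\le\sqrt n$ then*

$$\Big|EU^*(\varphi)-\int\varphi\theta\Big|\le C\frac{\alpha^2}n\int|\varphi|,\qquad \operatorname{var}U^*(\varphi)\le C\frac{1+\alpha}n\|\varphi\|^2 .$$

**Proof.** The three shifted terms vanish unless $s,t>0$ and $|t-s|>4R\delta$, and there $q=0$. By (2.6) the bias therefore equals

$$m\iint\Phi(s,t)\,\big(g_1(s)-g_1(s+\tau)\big)\big(g_1(t)-g_1(t+2\tau)\big)\,ds\,dt .$$

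By (2.3) and (2.4) its absolute value is at most $Cm\delta^2\int|\varphi|$, and $m\delta^2=\alpha^2/n$.

Let a tilde denote subtraction of the mean measure. Up to a constant, $U^*(\varphi)$ equals

$$\frac1m\iint\Phi^*\,d\tilde M_1\,d\tilde N_1+\int a\,d\tilde M_1+\int a'\,d\tilde N_1,$$

where $a(s)=\int\Phi^*(s,t)g_1(t)\,dt$ and $a'(t)=\int\Phi^*(s,t)g_1(s)\,ds$. By formula (A.2) of the appendix and (2.4), the first term has variance at most $C(1/m+\delta)\|\varphi\|^2$.

Next, $a(s)=a_0(s)-a_0(s-\tau)$ with

$$a_0(s)=\int\Phi(s,t)\big(g_1(t)-g_1(t+2\tau)\big)\,dt .$$

This integral runs over an interval of length $8R\delta$. The Cauchy–Schwarz inequality and (2.3) give $a_0(s)^2\le C\delta^2\int\Phi^2(s,t)\,dt$. So the second term has variance at most $Cm\delta^3\|\varphi\|^2$, and likewise the third. Since $m\delta^2\le1$, the result follows. $\square$

By (3.1) the estimator $W$ pays a factor $1+|\omega|$ in variance at frequency $\omega$, while $U$ pays $1+\alpha$ at every frequency. We can use each where it is cheaper. Fix a smooth function $\chi$ which is supported in $D$ and equals one on $[\varepsilon,R]$. For bounded measurable $\varphi$ with compact support, let $\varphi_{\rm low}$ have Fourier transform $\hat\varphi\,1_{[-\alpha,\alpha]}$, and put $\varphi_{\rm high}=\varphi-\varphi_{\rm low}$. Define

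$$Y(\varphi)=W(\chi\varphi_{\rm low})+U(\chi\varphi_{\rm high}),\qquad \|\varphi\|_{[\alpha]}^2=\frac1{2\pi}\int\big(1+\min(|\omega|,\alpha)\big)|\hat\varphi(\omega)|^2\,d\omega. \tag{3.2}$$

**Theorem 3.2.** *For $B\ge2$ we have $EY(\varphi)=\int\varphi\theta$ and $\operatorname{var}Y(\varphi)\le C\|\varphi\|_{[\alpha]}^2/n$.*

**Proof.** The expectation follows from theorem 2.1, (3.1) and $\chi\theta=\theta$. By (2.7) and (3.1) the variance is at most $C/n$ times

$$\|\varphi_{\rm low}\|_{1/2}^2+(1+\alpha)\|\varphi_{\rm high}\|^2=\|\varphi\|^2_{[\alpha]}.\qquad\square$$

## 4. The information in the two lists.

The likelihood of the data is a sum over all possible matchings, and it might contain much more than the quadratic statistic (2.5) extracts. We show that it does not.

The Poisson model makes sense for every bounded $\theta\ge0$ vanishing outside $[\varepsilon,R]$. Such a function is of the form $f/\mu$ exactly when $\int r\theta(r)\,dr=1$. Let $V$ be a compact interval and assume that

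$$\theta\ge c_0>0\ \text{ on a fixed open neighbourhood of }V. \tag{4.1}$$

For a bounded measurable $v$ vanishing outside $V$, consider the family $\theta+av$. Let $\dot\lambda$ and $\dot q$ be obtained from (2.1) on replacing $\theta$ by $v$. If all points of $\Pi$ with a positive coordinate were observed, the score of one window at $a=0$ would be

$$\Sigma=\int_{\{s>0\text{ or }t>0\}}(\dot q/q)\,d\tilde\Pi .$$

The Fisher information in the two lists of that window is $\mathcal I(\theta,v)=E\big(E(\Sigma\mid M_1,N_1)^2\big)$.

The ratio $\dot q/q$ is bounded and the intensity on this region is finite. So the likelihood ratio of the complete data is differentiable in $L_2$ at $a=0$, and its derivative is the sum of the scores of the windows. Hence every statistic $Y$ with finite variance satisfies the Cramér–Rao inequality

$$\Big(\frac d{da}E_{\theta+av}Y\Big|_{a=0}\Big)^2\le B\,\mathcal I(\theta,v)\operatorname{var}_\theta Y. \tag{4.2}$$

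Define

$$\|v\|_*^2=\|v\|_{-1/2}^2+\frac{\|v\|^2}{1+\alpha},\qquad J(r)=\frac1{16r}\int_{\delta-r}^r\frac{dz}{g_1(r^2-z^2)\,g_1(r^2-(z-\delta)^2)} .$$

By (2.2) and (4.1), $g_1$ is bounded away from zero on $[-\varepsilon,(\max V)^2]$. Together with (2.3) this shows that on $V$ the function $J$ is bounded, bounded away from zero and continuous, all uniformly in $\delta$.

The next theorem is the basis of all our lower bounds. It is proved in the appendix.

**Theorem 4.1.** *Under (4.1) we have, with a constant independent of $v$,*

$$B\,\mathcal I(\theta,v)\le Cn\|v\|_*^2. \tag{4.3}$$

*If moreover $\theta$ is continuous on the real line, then for every $\eta>0$ there is a constant $C_\eta$, depending also on $\theta$ and $V$, such that for $\alpha\ge C_\eta$*

$$B\,\mathcal I(\theta,v)\le(1+\eta)\frac n\alpha\int v^2J+C_\eta\,n\|v\|_{-1/2}^2. \tag{4.4}$$

Call an estimator *unbiased* for $\int\varphi\theta$ if it has this expectation for every bounded density $f$ vanishing outside $[\varepsilon,R]$. The first consequence is that theorem 3.2 is sharp for each individual functional supported where $f$ is positive.

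**Theorem 4.2.** *Let $f$ be continuous, and positive on the compact interval $V$. There is a constant $c$ such that, for every bounded measurable $\varphi$ vanishing outside $V$, every unbiased estimator of $\int\varphi\theta$ has variance at least $c\|\varphi\|_{[\alpha]}^2/n$ at $f$.*

**Proof.** Take a compact interval $V'$ which contains $V$ in its interior and on which $f$ is positive. Choose smooth functions $\chi_1$ and $\xi$ supported in $V'$, with $\chi_1=1$ and $\xi=0$ on $V$, and $\int r\xi(r)\,dr=1$. For a Schwartz function $u$ put

$$v=\chi_1u-\xi\int r\chi_1(r)u(r)\,dr .$$

Then $\int rv(r)\,dr=0$, so for small $|a|$ the function $\theta+av$ corresponds to a density. Also $\int\varphi v=\int\varphi u$ and $\|v\|_*\le C\|u\|_*$. By (4.2) and (4.3), applied on $V'$, the variance is at least $c(\int\varphi u)^2/(n\|u\|_*^2)$.

The Fourier weight of $\|\cdot\|_*^2$ is at most $2/(1+\min(|\omega|,\alpha))$. Taking the supremum over $u$ completes the proof. $\square$

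For the kernel estimator we also obtain the constant, in the regime where matching fails and the second slice still helps.

**Theorem 4.3.** *Let $f$ be continuous with $f(x)>0$, and suppose that $B\to\infty$, $\alpha\to\infty$ and $\alpha h\to0$. Then the least variance at $f$ of an unbiased estimator of $\int\varphi_h\theta$ is*

$$(1+o(1))\,\frac{\alpha}{nh}\,\frac{\int K^2}{J(x)}. \tag{4.5}$$

*This value is attained asymptotically by an unbiased estimator which does not depend on $f$.*

**Proof.** Let $\psi$ be smooth with compact support and $\int\psi=\int u\psi(u)\,du=0$. Put $\psi_{x,h}(r)=\psi((r-x)/h)$. Then $\int\psi_{x,h}=\int r\psi_{x,h}(r)\,dr=0$ and, since $\hat\psi(0)=0$,

$$\|\psi_{x,h}\|^2=h\|\psi\|^2,\qquad \|\psi_{x,h}\|_{-1/2}^2\le h^2\int\frac{|\hat\psi(\omega)|^2}{|\omega|}\,d\omega\le Ch^2. \tag{4.6}$$

Our conditions imply $h\to0$ and $nh^2=o(nh/\alpha)$. So (4.4), with $V$ a small interval around $x$, gives

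$$B\,\mathcal I(\theta,\psi_{x,h})\le(1+o(1))\frac{nh}\alpha J(x)\|\psi\|^2 .$$

The derivative in (4.2) equals $\int K(-u)\psi(u)\,du$. The functions $\psi$ considered are dense in $L_2(\mathbb R)$, and letting $\psi$ approach $K(-\,\cdot)$ proves the lower bound.

For the upper bound, first take the weight

$$w^*(z,r)=\frac1{8rJ(r)g_1(s)g_1(t)},\qquad \delta-r<z<r .$$

It is correctly normalized and bounded for $r$ near $x$, and it gives $A_2=\delta\int\varphi_h^2/J$. Since $\delta/B=\alpha/n$, the term $A_2/(B-1)$ in (2.7) equals (4.5). The terms with $A_1\le C/h$ and $|A_3|\le C\delta h^{-1/2}$ are of smaller order.

To remove the dependence on $f$, set aside $\lceil\sqrt B\rceil$ windows. From these estimate $g_1$ on $(0,4R^2]$ by a histogram with bin width $B^{-1/8}$. It has $O(B^{1/8})$ bins, and each height has variance $O(B^{-3/8})$. By (2.3) and Chebyshev's inequality its uniform error is $O(B^{-1/16})$, outside an event of probability $O(B^{-1/8})$.

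Truncate the histogram to $[1/\log B,\log B]$ and substitute it for $g_1$ in $J$ and $w^*$. Use the resulting weight $\hat w$ in (2.5) on the remaining windows. By theorem 2.1 this estimator is conditionally unbiased, so its variance is the mean of its conditional variance.

Outside the exceptional event $\hat w/w^*\to1$ uniformly for $|r-x|\le h$, and the conditional variance is (4.5). On the exceptional event $\hat w\le C\log^4B$. By (2.7) that event contributes $O(B^{-1/8}\log^8B)\,\alpha/nh$, which is negligible. $\square$

**Remark 4.4.** A kernel estimator of $f(x)$ from $n'$ sphere radii has asymptotic variance $f(x)\int K^2/n'h$. In the situation of theorem 4.3 each window is therefore worth $f(x)J(x)/(\mu^2\delta)$ directly observed spheres. This number does not depend on how many profiles the window contains.

## 5. Rates of convergence.

We now allow arbitrary estimators. For $\beta>0$ let $\mathcal F_\beta$ be the class of densities which vanish outside $[\varepsilon,R]$ and have Hölder norm of order $\beta$ on the real line at most $L$. Fix $x\in(\varepsilon,R)$. We assume $L$ so large that some $f_0\in\mathcal F_\beta$ has norm less than $L$ and satisfies $f_0(x)>0$.

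**Theorem 5.1.** *Uniformly in $B\ge1$, $m\ge1$ and $0<\delta\le\varepsilon$ we have*

$$\inf_{\hat f}\sup_{f\in\mathcal F_\beta}E\int(\hat f-f)^2\ \asymp\ \min\Big\{n^{-\beta/(\beta+1)},\ \Big(\frac{1+\alpha}n\Big)^{2\beta/(2\beta+1)}\Big\} \tag{5.1}$$

*and*

$$\inf_{\hat F}\sup_{f\in\mathcal F_\beta}E\big(\hat F(x)-F(x)\big)^2\ \asymp\ \frac{\log(2+\alpha)}n. \tag{5.2}$$

*Here $\asymp$ means that the ratio of the two sides lies between two positive constants.*

**Proof.** Put

$$h_0=\min\Big\{n^{-1/(2\beta+2)},\ \Big(\frac{1+\alpha}n\Big)^{1/(2\beta+1)}\Big\}.$$

The right side of (5.1) is $h_0^{2\beta}$. The second entry attains the minimum exactly when $1+\alpha\le n^{1/(2\beta+2)}$.

*Upper bounds.* The estimator $W(\chi)$, truncated to $[1/R,1/\varepsilon]$, estimates $1/\mu$ with mean squared error at most $C/n$. We can divide by it, so it suffices to estimate $\theta$ on $[\varepsilon,R]$ and $\int_x^R\theta=(1-F(x))/\mu$.

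For (5.1) take $h=\varepsilon h_0/4$ and a smooth kernel whose moments of orders $1,\dots,\lceil\beta\rceil-1$ vanish. The smoothing bias is then at most $Ch^\beta$ at every point.

If $1+\alpha>n^{1/(2\beta+2)}$ we use $W(\varphi_h)$. By (3.1) its variance is at most $C/nh^2\le Ch^{2\beta}$.

Otherwise we use $U(\varphi_h)$, or $U^*(\varphi_h)$ if $B=1$. In this case $\alpha\le\sqrt n$ and $\alpha h_0\le1$. By theorems 2.2 and 3.1 the variance is at most $C(1+\alpha)/nh\le Ch^{2\beta}$. The additional bias of $U^*$ is at most $C\alpha^2/n\le C\alpha h_0^{2\beta+1}\le Ch^{2\beta}$.

For (5.2) take $\varphi=1_{(x,R]}$. Since $|\hat\varphi(\omega)|\le C/(1+|\omega|)$, we have $\|\varphi\|_{[\alpha]}^2\le C\log(2+\alpha)$. For $B\ge2$ the bound follows from theorem 3.2.

If $B=1$ and $\alpha\le n^{1/4}$, replace $U$ by $U^*$ in (3.2). The variance bound is unchanged, and the bias is at most $Cn^{-1/2}\int|\chi\varphi_{\rm high}|\le Cn^{-1/2}$.

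If $B=1$ and $\alpha>n^{1/4}$, convolve $\varphi$ with a smooth kernel of bandwidth $n^{-1/2}$, multiply by $\chi$ and apply $W$. The bias is at most $Cn^{-1/2}$. By (3.1) the variance is at most $C\log(2+n)/n\le C\log(2+\alpha)/n$.

*Lower bounds.* Suppose that $\theta$ and $\theta+v$ both satisfy (4.1). Apply (4.2) and (4.3) to an indicator $Y$ at every point of the segment between them, and integrate. The total variation distance between the two laws of the data is then seen to be at most

$$C\sqrt n\,\|v\|_*. \tag{5.3}$$

Let $V$ be a compact interval centred at $x$ on which $f_0$ is positive. Let $\psi$ be smooth and supported in $(-1,1)$, with $\int\psi=\int u\psi(u)\,du=0$ and $\int_0^1\psi\neq0$. Adding multiples of functions $\psi_{y,h}$ to $f_0$ changes neither its integral nor $\mu$. Fix $c_1\le1$ smaller than half the length of $V$.

For (5.1) put $h=c_1h_0$. Choose at least $c/h$ points $y_i$ such that the functions $\psi_{y_i,h}$ have disjoint supports in $V$. If $c_2$ is a small constant, all functions

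$$f_0+c_2h^\beta\sum_i\sigma_i\psi_{y_i,h},\qquad \sigma_i\in\{0,1\},$$

belong to $\mathcal F_\beta$, and (4.1) holds uniformly for them. By (4.6) and (5.3), changing one $\sigma_i$ gives a squared total variation distance of at most

$$Cc_2^2\,nh^{2\beta}\Big(h^2+\frac h{1+\alpha}\Big)\le Cc_2^2 ,$$

which is below $\frac14$ for small $c_2$. Assouad's lemma (Tsybakov (2009), theorem 2.12) shows that the worst-case risk is at least a constant times the number of points $y_i$ times the squared $L_2$ distance between neighbours. This is $c\,h^{-1}h^{2\beta+1}=c\,h^{2\beta}$.

For (5.2) let $k\ge0$ be the largest integer with $2^k\le\min(1+\alpha,n^{1/(2\beta+2)})$. Since $\alpha\le\varepsilon n$ we have $k+1\ge c\log(2+\alpha)$. With $b_j=c_12^{-j}$ put

$$u=\frac{c_2}{\sqrt{n(k+1)}}\sum_{j=0}^k\frac1{b_j}\,\psi_{x,b_j}.$$

The Hölder norm of $u$ is at most $Cc_2n^{-1/2}2^{k(\beta+1)}\le Cc_2$. So for small $c_2$ the function $f_0+u$ belongs to $\mathcal F_\beta$ and (4.1) holds for it. The triangle inequality gives

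$$\|u\|^2\le Cc_2^2\,2^k/n\le Cc_2^2(1+\alpha)/n .$$

The sum $\sum_j|\hat\psi(b_j\omega)|$ is bounded uniformly in $\omega$ and $k$, because $|\hat\psi(\omega)|\le C\min(|\omega|,1/|\omega|)$. Hence

$$\|u\|_{-1/2}^2\le\frac{Cc_2^2}{n(k+1)}\sum_{j=0}^k\int\frac{|\hat\psi(b_j\omega)|}{|\omega|}\,d\omega\le\frac{Cc_2^2}n .$$

By (5.3) the laws under $f_0$ and $f_0+u$ are within total variation distance $\frac12$ if $c_2$ is small. The two values of $F(x)$ differ by $c_2\sqrt{(k+1)/n}\,|\int_0^1\psi|$. Every estimator therefore has mean squared error at least $c(k+1)/n$ under one of the two laws. $\square$

## 6. Discussion.

The simplest case is that of two bare lists, $B=1$, with $\beta=2$. Theorem 5.1 then gives the following orders.

| distance between the slices | minimax mean integrated squared error |
|---|---|
| $\delta\ge n^{-5/6}$ | $n^{-2/3}$ |
| $n^{-1}\le\delta\le n^{-5/6}$ | $\delta^{4/5}$ |
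| $\delta\le n^{-1}$ | $n^{-4/5}$ |

In the middle range the two lists are as good as $1/\delta$ sphere radii. This is not achieved by restoring the pairs, which remark A.1 shows to be impossible when $\alpha\to\infty$. The information lies in the covariance between the fluctuations of the two lists.

The distribution function responds differently. The factor $\log n$ of the one-slice problem is replaced by the logarithm of the number of candidate partners. So $\sqrt n$-consistent estimation over $\mathcal F_\beta$, in mean square, is possible exactly when $\alpha$ stays bounded. If $\alpha$ is a small power of $n$, the error for the density improves by a power of $n$ while that for the distribution function keeps its order.

With exact measurements the phenomenon is peculiar to two slices. Add a third slice at height $2\delta$, with squared radii $u$. Three profiles of one sphere satisfy $s-2t+u=-2\delta^2$. Almost surely no other triple does, since some sphere would then contribute exactly one of the three entries, and that entry has a continuous distribution given the others. All spheres that meet the three slices can thus be identified from the lists.

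Our results rely on the Poisson assumption and on exact radii. By (1.3) an error in a squared radius is magnified by a factor of order $1/\delta$, so in practice measurement error will limit how small $\delta$ can usefully be. We have not studied this, nor the behaviour in small samples. The constant in theorem 4.3 concerns unbiased estimators only. We do not know the exact constant when $\alpha$ or $\alpha h$ has a finite positive limit.

## Appendix. Proofs of theorems 2.2 and 4.1.

**Proof of theorem 2.2.** Let $\tilde H_{bb'}=\iint\Phi\,d\tilde M_b\,d\tilde N_{b'}$ and

$$A_3=\int\Phi(s,t')\Phi(s',t)\,q(s,t)\,q(s',t')\,ds\,dt\,ds'\,dt'. \tag{A.1}$$

The Cauchy–Schwarz inequality gives $|A_3|\le A_2$.

The variable $\tilde H_{bb}$ is the sum of the diagonal term $\int\Phi\,d\Pi$ and the double Wiener–Itô integral of the function $((s,t),(s',t'))\mapsto\Phi(s,t')$. Such an integral is uncorrelated with single integrals, and its variance is twice the squared norm of the symmetrized integrand, see Last & Penrose (2018), chapter 12. Hence

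$$\operatorname{var}\tilde H_{bb}=mA_1+m^2(A_2+A_3). \tag{A.2}$$

This holds for any bounded function $\Phi$ with bounded support in the positive quadrant.

The statistic (2.5) is a multiple of a sample covariance, so it is unchanged when every $H$ is replaced by $\tilde H$. For $b\ne b'$ we have $E\tilde H_{bb'}^2=m^2A_2$ and $E\tilde H_{bb'}\tilde H_{b'b}=m^2A_3$. All other covariances between different terms vanish, because the windows are independent and the measures are centred. Therefore

$$n^2\operatorname{var}U(\varphi)=BmA_1+\Big(B+\frac B{B-1}\Big)m^2(A_2+A_3),$$

which is the equality in (2.7). The inequality follows from $A_1\le C\|\varphi\|^2$, $A_2\le C\delta\|\varphi\|^2$ and $\delta/(B-1)\le2\alpha/n$.

Now let $\varphi=\varphi_h$ and put $\gamma(s)=\delta^{-1}\int|\Phi(s,t)|\,dt=2\int|\Phi|\,dz$. For fixed $s$ the integrand is at most $C/h$, and it vanishes unless $z^2$ lies in an interval of length $Ch$. So $\gamma\le Ch^{-1/2}$, while $\int\gamma\le C$ by (2.4). The integrand of (A.1) vanishes unless $|s-s'|\le6R\delta$, and $q\le C/\delta$. Thus

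$$|A_3|\le C\iint_{|s-s'|\le6R\delta}\gamma(s)\gamma(s')\,ds\,ds'\le C\delta\int\gamma^2\le C\delta h^{-1/2}.\qquad\square$$

**Proof of theorem 4.1.** We split off a part of $\Pi$ whose intensity is constant on small squares. Within such a square the two coordinates are independent, which makes the conditional distribution of the matching explicit.

*Step 1. The grid.* Let $0<\kappa\le1$, $\ell=\kappa\delta$ and $0\le y<\ell$. Consider the cells $I_j=(y+j\ell,y+(j+1)\ell]$ and the squares $Q_{jk}=I_j\times I_k$. Call a cell *visible* if it meets $(0,\infty)$. Visible cells lie in $(-\ell,\infty)$.

Let $\Omega$ be the union of the squares with at least one visible side, and restrict $\Pi$ to $\Omega$. We may extend the integral defining $\Sigma$ to $\Omega$, since this adds a centred variable independent of the data.

At a point of $\Omega$ where $q>0$, either $z^2$ or $(z-\delta)^2$ is less than $R^2+\ell$. On a square, $z$ varies by at most $\kappa$. So on every square of $\Omega$ that meets $\{q>0\}$ we have $|z|\le Z$ for a constant $Z$, and $s+z^2$ varies by at most $C\kappa$.

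Let $q_0$ be the step function equal to $q_{jk}=\inf_{Q_{jk}}q$ on $Q_{jk}$. Call a square of $\Omega$ *active* if $\dot q$ does not vanish identically on it. By (4.1), for all sufficiently small $\kappa$ every active square satisfies

$$c/\delta\le q_{jk}\le C/\delta,\qquad c\kappa^2\alpha\le\Lambda_{jk}:=m\ell^2q_{jk}\le C\kappa^2\alpha. \tag{A.3}$$

Here and below $c$ and $C$ do not depend on $\kappa$ or $y$.

Write $\Pi=\Pi_0+\Pi_1$, with independent Poisson processes of intensities $mq_0$ and $m(q-q_0)$. Put $p=\dot q/q_0$ on active squares and $p=0$ elsewhere. Given $\Pi$, each point belongs to $\Pi_0$ with probability $q_0/q$. So $\Sigma_0=\int p\,d\tilde\Pi_0$ satisfies $E(\Sigma_0\mid\Pi)=\Sigma$, and we may replace $\Sigma$ by $\Sigma_0$ in the definition of $\mathcal I=\mathcal I(\theta,v)$.

Let $P_1$ and $P_2$ denote averaging over the cell in the first and in the second variable. As in Hoeffding's decomposition of a U-statistic, write $p=p'+p''$ with

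$$p'=P_1p+(1-P_1)P_2p,\qquad p''=(1-P_1)(1-P_2)p .$$

Let $\Sigma'$ and $\Sigma''$ be the corresponding parts of $\Sigma_0$. For any $\sigma$-field $\mathcal G$ with respect to which the data are measurable, Jensen's inequality gives

$$\sqrt{\mathcal I}\le\sqrt{\mathcal I'}+\sqrt{\mathcal I''},\qquad \mathcal I'=E(\Sigma')^2,\quad \mathcal I''=E\big(E(\Sigma''\mid\mathcal G)^2\big). \tag{A.4}$$

*Step 2. The term $\mathcal I'$.* The two summands of $p'$ are orthogonal on each square. By (A.3) and the symmetry of $\dot q$ and $\Omega$,

$$\mathcal I'=m\iint(p')^2q_0\le Cm\delta\iint_\Omega(P_2\dot q)^2 .$$

For fixed $s$, the condition $t\in I_k$ means $\zeta_k<z\le\zeta_k+\kappa/2$, where $\zeta_k=(y+k\ell-s+\delta^2)/2\delta$. For such $t$ we have $P_2\dot q(s,t)=G(s,\zeta_k)/\ell$, with

$$G(s,\zeta)=\int_\zeta^{\zeta+\kappa/2}\dot\lambda(s+z^2)\,dz .$$

Only active squares contribute, and on these $|\zeta_k|\le Z$. Consequently

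$$\mathcal I'\le\frac{Cm}\kappa\int\sum_{k:\,|\zeta_k|\le Z}G(s,\zeta_k)^2\,ds .$$

Now average over $y\in[0,\ell)$. For each $s$ the points $\zeta_k$ then form a uniformly shifted lattice with spacing $\kappa/2$. So the average of the right side is at most

$$\frac{Cm}{\kappa^2}\int_{-Z}^Z\int G(s,\zeta)^2\,ds\,d\zeta .$$

The Fourier transform of $G(\cdot,\zeta)$ is that of $\dot\lambda$ multiplied by $\int_\zeta^{\zeta+\kappa/2}e^{i\omega z^2}dz$. This factor is at most $\frac12$ in modulus. It is also at most $C|\omega|^{-1/2}$, because the Fresnel integrals $\int_a^be^{iu^2}du$ are bounded uniformly in $a$ and $b$. By Plancherel's theorem there is therefore a value of $y$, which we now fix, such that

$$\mathcal I'\le C\kappa^{-2}m\|\dot\lambda\|_{-1/2}^2\le C\kappa^{-2}m\|v\|_{-1/2}^2. \tag{A.5}$$

*Step 3. The term $\mathcal I''$.* Let $\nu_{jk}=\Pi_0(Q_{jk})$, with row sums $\nu_{j\cdot}$ and column sums $\nu_{\cdot k}$. Let $\mathcal G$ be generated by $\Pi_1$, by all $\nu_{jk}$, and by the following two unordered sets for every visible cell $I_j$: the set $\mathcal S_j$ of first coordinates of $\Pi_0$ in $I_j$, and the set $\mathcal T_j$ of second coordinates of $\Pi_0$ in $I_j$. The data are $\mathcal G$-measurable.

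Condition on the counts and label the points of each square in random order. All coordinates of all points are then independent, each being uniform on its cell. Given $\mathcal G$, the first coordinate of a labelled point of $Q_{jk}$ is therefore uniform on $\mathcal S_j$ if $I_j$ is visible, and uniform on $I_j$ otherwise. The same holds independently for its second coordinate.

Since $p''$ has mean zero in each variable over each cell, we have $\iint p''q_0=0$, and squares with an invisible side contribute nothing. With $0/0=0$ we obtain

$$E(\Sigma''\mid\mathcal G)=\sum_{j,k\ \rm visible}\frac{\nu_{jk}}{\nu_{j\cdot}\nu_{\cdot k}}\sum_{S\in\mathcal S_j}\sum_{T\in\mathcal T_k}p''(S,T).$$

For the same reason, given the counts, the variables $p''(S,T)$ belonging to different pairs of labelled coordinates are centred and uncorrelated. Also $p''$ is an orthogonal projection of $p$ on each square. It follows that

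$$\mathcal I''\le\sum\frac{e_{jk}}{(\ell q_{jk})^2}\iint_{Q_{jk}}\dot q^2,\qquad e_{jk}=E\,\frac{\nu_{jk}^2}{\nu_{j\cdot}\nu_{\cdot k}}, \tag{A.6}$$

where the sum is over the active squares with two visible sides. Moreover

$$\dot q^2\,ds\,dt=\frac{v(r)^2}{16r\delta}\,dz\,dr. \tag{A.7}$$

We have $e_{jk}\le P(\nu_{jk}\ge1)\le\min(1,\Lambda_{jk})\le C\alpha/(1+\alpha)$. By (A.3), (A.7) and $|z|\le Z$,

$$\mathcal I''\le\frac{C}{\kappa^2}\,\frac\alpha{1+\alpha}\,\frac{\|v\|^2}\delta=\frac{C}{\kappa^2}\,\frac{m\|v\|^2}{1+\alpha}.$$

Fixing $\kappa$ and using (A.4) and (A.5) proves (4.3).

*Step 4. The constant.* If $\nu$ is Poisson with mean $\Lambda$, then $E\,\nu\phi(\nu)=\Lambda E\phi(\nu+1)$ and $E\,\nu(\nu-1)\phi(\nu)=\Lambda^2E\phi(\nu+2)$. Applied to $\nu_{jk}$ this gives

$$e_{jk}=\Lambda_{jk}^2\,E\frac1{(\nu_{j\cdot}+2)(\nu_{\cdot k}+2)}+\Lambda_{jk}\,E\frac1{(\nu_{j\cdot}+1)(\nu_{\cdot k}+1)} .$$

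A Poisson variable $X$ with mean $a$ satisfies $E[(X+1)(X+2)]^{-1}\le a^{-2}$. Hence $E(X+2)^{-2}\le a^{-2}$ and $E(X+1)^{-2}\le2a^{-2}$.

Put $g_0(s)=\int q_0(s,t)\,dt$. For $(s,t)\in Q_{jk}$ the means of $\nu_{j\cdot}$ and $\nu_{\cdot k}$ are $m\ell g_0(s)$ and $m\ell g_0(t)$. The Cauchy–Schwarz inequality now yields

$$\frac{e_{jk}}{(\ell q_{jk})^2}\le\frac{1+2/\Lambda_{jk}}{g_0(s)g_0(t)} .$$

Let $\varpi$ be the modulus of continuity of $\lambda$. By step 1, on visible cells

$$0\le g_1-g_0\le2Z\,\varpi(C\kappa). \tag{A.8}$$

Where the integrand of (A.6) is nonzero, $s$ and $t$ lie in $(-\ell,(\max V)^2]$, and there $g_1\ge c$. For given $r$, the range of $z$ defined by $s,t>-\ell$ exceeds $(\delta-r,r)$ by a length of at most $C\kappa$. Inserting these facts and (A.7) in (A.6), we find

$$\mathcal I''\le\Big(1+\frac C{\kappa^2\alpha}\Big)\big(1+\eta(\kappa)\big)\,\frac1\delta\int v^2J,$$

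where $\eta(\kappa)\to0$ as $\kappa\to0$, uniformly in $m$, $\delta$, $y$ and $v$.

By (A.4), $\mathcal I\le(1+\eta')\mathcal I''+(1+1/\eta')\mathcal I'$ for every $\eta'>0$. Choose $\eta'$ and $\kappa$ small, and then $\alpha$ large. Together with (A.5) and $B/\delta=n/\alpha$, this proves (4.4). $\square$

**Remark A.1.** Let $f$ be continuous and let $\alpha\to\infty$. Then any rule that assigns a partner to each profile of the first slice is correct for only $o(m)$ profiles per window in expectation.

To see this, use the construction above with any $y$. By (A.8) the expected number of these profiles that come from $\Pi_1$ is at most $Cm\,\varpi(C\kappa)$. Given $\mathcal G$, two values $S\in\mathcal S_j$ and $T\in\mathcal T_k$ belong together with probability $\nu_{jk}/(\nu_{j\cdot}\nu_{\cdot k})\le1/\nu_{j\cdot}$. So the points of $\Pi_0$ yield on average at most one correct assignment per visible cell. At most $C/\ell=Cm/(\kappa\alpha)$ such cells can be occupied. It remains to let $\alpha\to\infty$ and then $\kappa\to0$.
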